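\documentclass[12pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\avg}{\operatorname*{avg}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\Seff}{S_{\mathrm{eff}}}

\title{A Short Proof of Robustness and Semiparametric Efficiency for the Stepped Wedge Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
Xia, Chan, Voldal, Kenny, Heagerty and Hughes showed that a centered estimating equation for stepped wedge trials yields a consistent and asymptotically normal estimator under arbitrary working means and covariances, and a semiparametric efficient estimator when both are correct. Their normality proof treats outcome noise and randomization noise with two different central limit theorems. We give a self-contained proof that uses neither. Revealing both the clusters and their assignments in random order reduces asymptotic normality to one telescoping sum and the variance of a sample mean. The efficiency bound follows from the Cauchy--Schwarz inequality, without local asymptotic normality or a convolution theorem. The proof covers nonlinear effect models, treatment-dependent covariances, non-identically distributed clusters and any number of sequences.
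\end{abstract}

\section{Introduction}
In a stepped wedge design (SWD), randomization determines when each cluster starts an intervention. Treatment is therefore associated with calendar time, and an analysis by mixed models \citep{hussey2007} depends on a model for the time trend. Extending the design-based estimator of \citet{hughes2020}, \citet{xia2025} proposed an estimator that needs only a model for the treatment contrast. Their main result, Theorem 2 of that paper, states that the estimator is consistent and asymptotically normal whatever the working trend and covariance. It also states that, when both are correct, the estimator attains the efficiency bound of their Theorem 1.

Three features complicate the proof. First, clusters differ in size and in distribution. Second, the number of clusters per sequence is fixed, so assignments are dependent. Third, the bound must hold for all regular estimators in this non-standard experiment. \citet{xia2025} split the estimating function into two parts, apply a Lindeberg theorem to one and a combinatorial central limit theorem to the other, and develop an efficiency theory along a sequence of designs. The subsequent analysis of \citet{lyu2026} assumes independent and identically distributed clusters with independent assignments, and concerns optimality within a class of estimators.

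The combinatorial central limit theorem is itself a substantial result. It is due to \citet{hoeffding1951}, and to \citet{motoo1956} under a Lindeberg condition. Stein's method gives another proof \citep{schneller1988} and error bounds for arrays with random entries \citep{ho1978,chen2015}. The coupling of \citet{hajek1961} reduces linear rank statistics to independent sums, to which Lindeberg's theorem is then applied. Closest to our argument is the work of \citet{roos2016,roos2022}, who approximates permanents by telescoping identities, averaged over orderings, and applies permanent approximations to characteristic functions. Sequential exposure of a permutation is also familiar from martingale inequalities \citep{bercu2015}. For efficiency, the standard route passes through local asymptotic normality and the convolution theorem (\citealp{vdv1998}; \citealp{mcneney2000}, for data that are not identically distributed). We use instead the inequality of \citet{hammersley1950} and \citet{chapman1951}; see \citet{takatsu2024} for related uses of the chi-squared divergence.

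In this paper, we prove both theorems by direct calculation. The main simplification is to draw the clusters, as well as their assignments, in random order. The conditional expectation at each draw is then the average of a random submatrix, whose variance is elementary. This handles outcome noise, randomization noise and cluster heterogeneity in one step. Beyond basic facts about expectations and weak convergence, we use only L\'evy's continuity theorem and the contraction principle.

\citet{xia2025} place their regularity conditions and proofs in a supplement that was not available to us. Our account of their proof follows the outline in their main text. We state our own conditions in full and have not been able to compare them with theirs line by line.

\section{Method}
\subsection{Treatment Contrast Model}
Fix a list $r_1,\dots,r_N$ of crossover times, with repetitions allowed, and call its positions \emph{slots}. Cluster $i$ receives the crossover time $R_i=r_{\pi(i)}$, where $\pi$ is a uniform random permutation of $\{1,\dots,N\}$. The vector $Y_i$ contains all outcomes of cluster $i$, and its length may depend on $i$. Given $\pi$, the $Y_i$ are independent with laws $P_{i,R_i}$. This is the case when potential outcomes are independent across clusters and independent of $\pi$.

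Let $g_i(\delta)$ be the vector of treatment effects in cluster $i$, a known function of $R_i$ and $\delta\in\mathbb{R}^d$. Let $\dot g_i(\delta)$ be its Jacobian. Under randomization and no anticipation, the treatment contrast model gives the restriction
\begin{align}
E(Y_i\mid R_i)=g_i(\delta)+m_i, \label{model}
\end{align}
where the nonrandom vector $m_i$ is unrestricted. We take (\ref{model}) as the statistical model, with true value $\delta_0$. The dimension $d$ is fixed as $N\to\infty$. The laws, the cluster sizes, the number of periods, the list of slots and $\delta_0$ may all depend on $N$. Maxima below run over all clusters and all crossover times in the list.

\subsection{Semiparametric Efficiency Bound}
With all functions evaluated at $\delta_0$, put
\begin{gather*}
\varepsilon_i=Y_i-g_i-m_i,\qquad W_i=\Var^{-1}(Y_i\mid R_i),\qquad e_i=W_i^{1/2}\varepsilon_i,\\
C_i=(EW_i)^{-1}E(W_i\dot g_i),\qquad L_i=\dot g_i-C_i,\qquad \Seff=\sum_iL_i^TW_i\varepsilon_i .
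\end{gather*}
The bound uses two conditions.
\begin{itemize}
\item[(C1)] The variables $(w^Te_i)^2$ are uniformly integrable under the laws $P_{ir}$, as $N,i,r$ and the unit vector $w$ vary.
\item[(C2)] $N^{-1}\Var(\Seff)=N^{-1}\sum_iE(L_i^TW_iL_i)$ tends to a positive definite $\Info$, and $\max\|W_i^{1/2}L_i\|=o(\sqrt N)$. For each $h\in\mathbb R^d$,
\[
\max\big|W_i^{1/2}\{g_i(\delta_0+h/\sqrt N)-g_i(\delta_0)-\dot g_i(\delta_0)h/\sqrt N\}\big|=o(N^{-1/2}).
\]
\end{itemize}

A \emph{local alternative in direction $h$} is a sequence of laws $Q_N$ with the same randomization that satisfies (\ref{model}) with parameter $\delta_N=\delta_0+h/\sqrt N$ and has conditional laws $(1+\zeta_{ir})\,dP_{ir}$. Writing $\zeta_i=\zeta_{i,R_i}(Y_i)$, we require that $\max\sup_y|\zeta_{ir}(y)|\to0$ and that $\sum_iE\zeta_i^2$ has a finite limit. We call $\sum_i\zeta_i$ its score. An estimator $\hat\delta$ is \emph{regular} if $\sqrt N(\hat\delta-\delta_N)$ converges in distribution to the same limit $Z$ under every local alternative, including the true law.

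\begin{thm}\label{thm1}
Assume (C1) and (C2).
\begin{itemize}
\item[(a)] $\Seff$ is the efficient score: it is uncorrelated with the score of every local alternative in direction $0$, and for each $h$ there is a local alternative in direction $h$ whose score differs from $h^T\Seff/\sqrt N$ by $o(1)$ in $L^2$.
\item[(b)] The limit $Z$ of any regular estimator satisfies $\Var(c^TZ)\ge c^T\Info^{-1}c$ for every $c\in\mathbb R^d$.
\end{itemize}
\end{thm}

The proof, in Section~\ref{s2} of the Supplementary Materials, uses only the alternatives constructed in part (a). The bound therefore holds under any definition of regularity that includes these alternatives.

\subsection{Robust and Efficient Estimation}
Let $\tilde m_i$ be any nonrandom vector, and let $\tilde W_i$ be any symmetric positive definite matrix depending only on $i$ and $R_i$. The estimator of \citet{xia2025} solves
\begin{align}
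U(\delta):=\frac1N\sum_i\psi_i(\delta)=0,\qquad
\psi_i(\delta)=\tilde L_i(\delta)^T\tilde W_i\{Y_i-g_i(\delta)-\tilde m_i\}, \label{ee}
\end{align}
where $\tilde L_i=\dot g_i-(E\tilde W_i)^{-1}E(\tilde W_i\dot g_i)$. By construction, $E(\tilde L_i^T\tilde W_i)=0$ for every $\delta$. This expectation is a finite sum, so it can be differentiated term by term. Together with (\ref{model}), this gives at $\delta_0$
\begin{align}
E\psi_i=0,\qquad -E\dot\psi_i=E(\tilde L_i^T\tilde W_i\dot g_i)=E(\tilde L_i^T\tilde W_i\tilde L_i). \label{unbiased}
\end{align}

A second centering, this time across clusters, is free. Define
\[
b(r)=\frac1N\sum_kE\{\psi_k(\delta_0)\mid R_k=r\},\qquad \phi_i=\psi_i(\delta_0)-b(R_i).
\]
Every slot is used exactly once, so $\sum_ib(R_i)=\sum_sb(r_s)=\sum_kE\psi_k(\delta_0)=0$. Consequently,
\begin{align}
\sum_i\psi_i(\delta_0)=\sum_i\phi_i,\qquad
\sum_sE\{\phi_i\mid\pi(i)=s\}=0,\qquad
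\sum_iE\{\phi_i\mid\pi(i)=s\}=0. \label{centered}
\end{align}
We impose a Lindeberg condition and a smoothness condition.
\begin{itemize}
\item[(C3)] At $\delta_0$, $N^{-1}\sum_iE(\tilde L_i^T\tilde W_i\tilde L_i)$ tends to a positive definite $A$, and $N^{-1}\sum_iE(\phi_i\phi_i^T)\to B$. For every $\eta>0$,
\[
N^{-1}\sum_iE\{|\phi_i|^2\mathbf 1(|\phi_i|>\eta\sqrt N)\}\to0.
\]
\item[(C4)] The $g_i$ are twice continuously differentiable on a fixed compact convex set $\Theta$ containing a ball of fixed radius about $\delta_0$. For $\delta,\delta'\in\Theta$,
\[
\|\dot\psi_i(\delta)\|\le F_i,\qquad \|\dot\psi_i(\delta)-\dot\psi_i(\delta')\|\le F_i\,\omega(|\delta-\delta'|).
\]
Here $\omega$ is a fixed nondecreasing function with $\omega(0+)=0$, and $F_i=F_i(R_i,Y_i)$ satisfies $\sum_iEF_i=O(N)$ and $\sum_iEF_i^2=o(N^2)$.
\end{itemize}

\begin{thm}\label{thm2}
Assume (C3) and (C4).
\begin{itemize}
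\item[(a)] For every sufficiently small fixed $\rho>0$, with probability tending to one, (\ref{ee}) has exactly one root $\tilde\delta$ with $|\tilde\delta-\delta_0|\le\rho$. Whether or not $\tilde m_i$ and $\tilde W_i$ are correct, $\tilde\delta$ is consistent and regular, and
\[
\sqrt N(\tilde\delta-\delta_0)\overset{d}{\longrightarrow}\mathcal N(0,A^{-1}BA^{-1}).
\]
\item[(b)] If also (C1) and (C2) hold, $\tilde m_i=m_i$ and $\tilde W_i=W_i$, then the limiting variance is $\Info^{-1}$, and no regular estimator has a smaller one.
\end{itemize}
\end{thm}

If $g_i$ is linear in $\delta$, as in the instantaneous effect and exposure time indicator models, then with probability tending to one $\tilde\delta$ is the only root in $\mathbb R^d$. For nonlinear $g_i$, the same holds in $\Theta$ under the usual identification condition
\begin{align}
\liminf_N\ \inf\{|EU(\delta)|:\delta\in\Theta,\ |\delta-\delta_0|\ge\rho\}>0\quad\text{for every }\rho>0. \label{ident}
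\end{align}
Section~\ref{s3} of the Supplementary Materials proves Theorem~\ref{thm2} and these two statements. It also shows that fitting parametric working models leaves the limit unchanged.

The conditions do not require bounded cluster sizes or a bounded number of sequences. For a simple sufficient set, suppose that the following are uniformly bounded: the cluster sizes; $W_i$, $\tilde W_i$ and their inverses; $\tilde m_i-m_i$; the first three derivatives of $g_i$ on $\Theta$; and $E(|\varepsilon_i|^{2+\kappa}\mid R_i)$ for some $\kappa>0$. Then (C1)--(C4) hold, with $F_i$ a multiple of $1+|\varepsilon_i|$, whenever the limits $\Info$, $A$ and $B$ exist and the first two are nonsingular.

\section{Discussion}
The normality proof compares the trial with an experiment in which both clusters and slots are sampled with replacement. In that experiment the contributions $\phi_i$ become independent and identically distributed, and the characteristic function of their sum is an $N$th power. The two zero sums in (\ref{centered}) make the comparison accurate. One comes from the centering in $\tilde L_i$ and the other from the fixed allocation. There is thus no need to prove two limit theorems and then combine them.

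The calculation also identifies the asymptotic variance. At $\delta_0$,
\[
\frac1N\sum_iE(\phi_i\phi_i^T)=\frac1N\sum_iE(\psi_i\psi_i^T)-E\{b(R_1)b(R_1)^T\}.
\]
The conventional sandwich formula omits the last term, which vanishes when the working trend is correct. This agrees with the overcoverage that \citet{xia2025} report under a misspecified trend.

As in their theorem, efficiency here is a variance bound under the mean restriction (\ref{model}). We do not treat their permutation variance estimator or their covariate adjustments, which are separate results.

\clearpage
\section*{Supplementary Materials}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}

\section{Sampling without Replacement}\label{s1}
We write $\avg$, or a dot in place of an index, for an average over $\{1,\dots,N\}$. If $(s,s')$ is a uniform pair of distinct indices and $x,y\in\mathbb C^N$ have zero sum, then
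\begin{align}
E(x_s\overline{y_{s'}})=-\frac{1}{N-1}\avg_t\,x_t\overline{y_t}. \label{pair}
\end{align}
In particular, draws without replacement are negatively correlated. Hence, for any $x\in\mathbb C^N$ and a uniform subset $J$ of size $m$,
\begin{align}
E\Big|\frac1m\sum_{s\in J}x_s\Big|^2\le|x_\cdot|^2+\frac1m\avg_s|x_s|^2. \label{srs}
\end{align}

\begin{lem}\label{lln}
For real square integrable $\xi_i=\xi_i(R_i,Y_i)$, we have $\Var(\sum_i\xi_i)\le2\sum_i\Var(\xi_i)$.
\end{lem}
\begin{proof}
Assume $E\xi_i=0$ and put $a_{is}=E\{\xi_i\mid\pi(i)=s\}$. For $i\ne k$, conditional independence and (\ref{pair}) give
\[
|E\xi_i\xi_k|=\frac{|\avg_s a_{is}a_{ks}|}{N-1}\le\frac{E\xi_i^2+E\xi_k^2}{2(N-1)}.
\]
Sum over the ordered pairs $i\neq k$.
\end{proof}

\section{Proof of Theorem~\ref{thm1}}\label{s2}
The density $1+u^Te$ shifts the mean of a standardized vector $e$ by $u$, but it may be negative. Truncation repairs this.

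\begin{lem}\label{tilt}
Let $e$ have mean zero and identity covariance. Suppose that $\eta\le1/2$ and $E\{(w^Te)^2\mathbf 1(|w^Te|>M)\}\le\eta^2$ for all unit vectors $w$. For every $u$ there is a function $\zeta$ of $e$ such that
\[
E\zeta=0,\qquad E(e\zeta)=u,\qquad|\zeta|\le4M|u|,\qquad\|\zeta-u^Te\|_2\le3\eta|u|.
\]
\end{lem}
\begin{proof}
Let $f_u$ be $u^Te\,\mathbf 1(|u^Te|\le M|u|)$ minus its mean. Then $|f_u|\le2M|u|$, $\|f_u\|_2\le|u|$ and $\|f_u-u^Te\|_2\le\eta|u|$. By Cauchy--Schwarz, the remaining error $u-E(ef_u)=E\{e(u^Te-f_u)\}$ has norm at most $\eta|u|$. Set $u_0=u$ and $u_{k+1}=u_k-E(ef_{u_k})$, so that $|u_k|\le\eta^k|u|$. Then $\zeta=\sum_{k\ge0}f_{u_k}$ has all four properties.
\end{proof}

\paragraph{Part (a).}
Under an alternative in direction $0$, the mean shift $E(\varepsilon_i\zeta_i\mid R_i)$ is a nonrandom vector $\Delta_i$. Conditional independence gives $E(\Seff\sum_k\zeta_k)=\sum_iE(L_i^TW_i)\Delta_i=0$.

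Now fix $h$ and put $v=h^T\Info h$. We move $\delta_0$ to $\delta_N$ and $m_i$ to $m_i-C_ih/\sqrt N$. By (C2), this requires shifting the conditional mean of $e_i$ by
\[
u_i=W_i^{1/2}\{g_i(\delta_N)-g_i(\delta_0)-C_ih/\sqrt N\}=W_i^{1/2}L_ih/\sqrt N+o(N^{-1/2}),
\]
uniformly in $i$ and $R_i$. Thus $\max|u_i|\to0$ and $\sum_iE|u_i|^2\to v$. Lemma~\ref{lln} bounds the variance of $\sum_i|u_i|^2$ by $2\max|u_i|^2\sum_iE|u_i|^2\to0$, so $\sum_i|u_i|^2\to v$ in probability.

Choose $M_N\to\infty$ with $M_N\max|u_i|\to0$. By (C1), Lemma~\ref{tilt} applies under every $P_{ir}$ with $M=M_N$ and a common $\eta_N\to0$. The resulting functions $\zeta_{ir}$ tend to zero uniformly. For large $N$, therefore, $1+\zeta_{ir}$ is a probability density, and it produces exactly the required shift. Moreover, $E(\zeta_i^2\mid R_i)=\{1+o(1)\}|u_i|^2$ uniformly, so
\begin{align}
V_N:=\sum_iE(\zeta_i^2\mid R_i)\longrightarrow v \label{VN}
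\end{align}
in probability and in expectation. We have obtained a local alternative $Q_N$ in direction $h$. The differences $\zeta_i-h^TL_i^TW_i\varepsilon_i/\sqrt N$ are independent and centered given $\pi$. Their second moments sum to at most $18\eta_N^2\sum_iE|u_i|^2+o(1)\to0$, which proves (a).

\paragraph{Part (b).}
The likelihood ratio of this $Q_N$ is $\Lambda=\prod_i(1+\zeta_i)$. By conditional independence,
\[
E\{(\Lambda-1)^2\mid\pi\}=\prod_i\{1+E(\zeta_i^2\mid R_i)\}-1\le\exp(V_N)-1.
\]
Fix $v'>v$. The event $\{V_N\le v'\}$ depends only on $\pi$, so by (\ref{VN}) its probability tends to one under both laws. Let $H_N=\sqrt Nc^T(\hat\delta-\delta_0)$ and let $f$ be bounded and continuous. Applying Cauchy--Schwarz on that event gives
\[
|E_{Q_N}f(H_N)-Ef(H_N)|\le\{(\exp(v')-1)\,Ef(H_N)^2\}^{1/2}+o(1).
\]
By regularity, $H_N$ converges in distribution to $H=c^TZ$ under the true law and to $H+c^Th$ under $Q_N$. Letting $N\to\infty$ and then $v'\downarrow v$, we obtain
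\[
\{Ef(H+c^Th)-Ef(H)\}^2\le\{\exp(v)-1\}\,Ef(H)^2.
\]
We may assume that $c\neq0$ and $\Var(H)<\infty$. Take $f(x)$ to be $x-EH$ clipped to $[-K,K]$, and let $K\to\infty$. Dominated convergence gives
\[
(c^Th)^2\le\{\exp(h^T\Info h)-1\}\Var(H).
\]
Put $h=t\,\Info^{-1}c$, divide by $t^2$ and let $t\to0$. The result is $c^T\Info^{-1}c\le\Var(H)$. \qed

\section{Proof of Theorem~\ref{thm2}}\label{s3}
The next lemma is a form of the combinatorial central limit theorem with random entries. The contribution here is its proof.

\begin{lem}\label{clt}
Let $\xi_i=\xi_i(R_i,Y_i)$ be real, and suppose that the matrix $a_{is}=E\{\xi_i\mid\pi(i)=s\}$ has zero row and column sums. Suppose also that
\[
\sigma_N^2:=\sum_iE\xi_i^2\to\sigma^2<\infty,\qquad
\ell_N(\eta):=\sum_iE\{\xi_i^2\mathbf 1(|\xi_i|>\eta)\}\to0\quad\text{for all }\eta>0.
\]
Then $\sum_i\xi_i\overset{d}{\longrightarrow}\mathcal N(0,\sigma^2)$.
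\end{lem}
\begin{proof}
Write $\iota=\sqrt{-1}$ and put
\[
z_{is}=E\{\exp(\iota\xi_i)\mid\pi(i)=s\},\qquad q_{is}=E\{\xi_i^2\mid\pi(i)=s\}.
\]
The hypotheses are preserved by scaling. By L\'evy's theorem, it is therefore enough to show that
\[
E\exp\Big(\iota\sum_i\xi_i\Big)=E\prod_iz_{i\pi(i)}\longrightarrow\exp(-\sigma^2/2).
\]

\emph{Telescoping.} Generate $\pi$ in $N$ draws, each matching a uniform unused cluster with an independent uniform unused slot. Let $p_k$ be the product of the entries $z_{is}$ chosen in the first $k$ draws, with $p_0=1$. Before draw $k$, the unused clusters and slots are independent uniform subsets of size $m=N-k+1$. Let $Z_m$ be the average of $z$ over the submatrix they define. Then $Ep_k-z_{\cdot\cdot}Ep_{k-1}=E\{p_{k-1}(Z_m-z_{\cdot\cdot})\}$. Since every entry has modulus at most one,
\begin{align}
|Ep_N-z_{\cdot\cdot}^N|\le\sum_{m=1}^NE|Z_m-z_{\cdot\cdot}|. \label{tele}
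\end{align}

\emph{The submatrix average.} Apply (\ref{srs}) to $z-z_{\cdot\cdot}$, first over the rows with the columns held fixed, and then over the columns in each resulting term. This gives
\begin{align}
E|Z_m-z_{\cdot\cdot}|^2\le\frac{\avg_i|z_{i\cdot}-z_{\cdot\cdot}|^2+\avg_s|z_{\cdot s}-z_{\cdot\cdot}|^2}{m}+\frac{\avg_{i,s}|z_{is}-z_{\cdot\cdot}|^2}{m^2}. \label{sub}
\end{align}
A mean minimizes squared deviation, so we may replace $z_{\cdot\cdot}$ by $1$ on the right. We have $|z_{is}-1|^2\le q_{is}$ and $|z_{is}-1-\iota a_{is}|\le q_{is}/2$. The zero row and column sums remove the linear term on averaging:
\[
|z_{i\cdot}-1|\le q_{i\cdot}/2,\qquad|z_{\cdot s}-1|\le q_{\cdot s}/2.
\]
Let $q^*$ be the largest of all the $q_{i\cdot}$ and $q_{\cdot s}$. Then $q^*\le\eta^2+\ell_N(\eta)$ for every $\eta$, so $q^*\to0$. Since $q_{\cdot\cdot}=\sigma_N^2/N$, the right side of (\ref{sub}) is at most $(\sigma_N^2/N)\{q^*/(2m)+1/m^2\}$. Taking square roots and summing in (\ref{tele}),
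\[
|Ep_N-z_{\cdot\cdot}^N|\le\sigma_N\Big(\sqrt{2q^*}+\frac{1+\log N}{\sqrt N}\Big)\longrightarrow0.
\]

\emph{The limit.} Since $E\xi_i=0$ and $|\exp(\iota x)-1-\iota x+x^2/2|\le\min(x^2,|x|^3)$,
\[
|N(z_{\cdot\cdot}-1)+\sigma_N^2/2|\le\eta\sigma_N^2+\ell_N(\eta)\quad\text{for every }\eta>0.
\]
Hence $N(z_{\cdot\cdot}-1)\to-\sigma^2/2$ and $z_{\cdot\cdot}^N\to\exp(-\sigma^2/2)$.
\end{proof}

\paragraph{Consistency and asymptotic normality.}
By (\ref{centered}) and (C3), Lemma~\ref{clt} applies to $\xi_i=c^T\phi_i/\sqrt N$ for every $c$. Thus $\sqrt N\,U(\delta_0)\to\mathcal N(0,B)$ in distribution. By (\ref{unbiased}), (C4) and Lemma~\ref{lln}, $\dot U(\delta_0)\to-A$ in probability, and there is a constant $K$ such that $N^{-1}\sum_iF_i\le K$ with probability tending to one. Therefore, uniformly on $\Theta$,
\begin{align}
\|\dot U(\delta)+A\|\le K\omega(|\delta-\delta_0|)+o_p(1). \label{jac}
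\end{align}
Take $\rho$ so small that the closed $\rho$-ball about $\delta_0$ lies in $\Theta$ and $K\|A^{-1}\|\omega(\rho)\le1/4$. With probability tending to one, the map $\delta\mapsto\delta+A^{-1}U(\delta)$ is $\frac12$-Lipschitz on this ball and moves its center by at most $\rho/2$. It then maps the ball into itself and has a unique fixed point $\tilde\delta$, which satisfies
\[
|\tilde\delta-\delta_0|\le2|A^{-1}U(\delta_0)|=O_p(N^{-1/2}).
\]
Integrating $\dot U$ from $\delta_0$ to $\tilde\delta$ and using (\ref{jac}) gives $U(\delta_0)=\{A+o_p(1)\}(\tilde\delta-\delta_0)$. The stated normal limit follows.

\paragraph{Regularity.}
A local alternative $Q=Q_N$ belongs to the model, with true value $\delta_N$. It suffices to verify (C3) and (C4) under $Q$ with the same $A$ and $B$, since the preceding argument then applies to it. The densities $1+\zeta_{ir}$ tend uniformly to one, so (C4) persists. For the same reason, $N^{-1}\sum_iE_Q\dot\psi_i(\delta_N)\to-A$, which by (\ref{unbiased}) is the first requirement of (C3).

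Put $D_i=\psi_i(\delta_N)-\psi_i(\delta_0)$, so that $|D_i|\le F_i|h|/\sqrt N$. By (\ref{centered}), the analog of $\phi_i$ under $Q$ is
\[
\phi_i^Q=\phi_i+D_i-\beta(R_i),\qquad
\beta(r)=\frac1N\sum_k\{E_Q(D_k\mid R_k=r)+E(\zeta_k\phi_k\mid R_k=r)\}.
\]
Jensen's inequality, (C3) and (C4) give $N^{-1}\sum_iE_Q|\phi_i^Q-\phi_i|^2\to0$. Neither this perturbation nor the change of density affects the limit $B$ or the Lindeberg condition. This proves (a).

\paragraph{Efficiency.}
If $\tilde m_i=m_i$ and $\tilde W_i=W_i$, then $\psi_i(\delta_0)=L_i^TW_i\varepsilon_i$ has conditional mean zero. Hence $b=0$ and $A=B=\Info$. Part (b) now follows from Theorem~\ref{thm1}(b). \qed

\paragraph{Other roots.}
If $g_i$ is linear, then $U$ is affine with slope $-A+o_p(1)$, so its root is unique with probability tending to one. In general, Lemma~\ref{lln} applied to $\psi_i(\delta)-\psi_i(\delta_0)$ shows that $U(\delta)-EU(\delta)\to0$ in probability at each $\delta\in\Theta$. Both $U$ and $EU$ have bounded Lipschitz constants with probability tending to one, so a finite net makes the convergence uniform. Condition (\ref{ident}) then excludes roots in $\Theta$ outside the $\rho$-ball.

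\paragraph{Fitted working models.}
Suppose that $\tilde m_i$ and $\tilde W_i$ depend smoothly on a parameter $\gamma$ of fixed dimension, estimated with $\hat\gamma-\gamma_*=O_p(N^{-1/2})$. Assume (C3) at $\gamma_*$, and assume (C4) for the derivative in $(\delta,\gamma)$ with $\gamma$ in a fixed ball about $\gamma_*$. Since $E\psi_i(\delta_0,\gamma)=0$ for every $\gamma$, the derivative in $\gamma$ has mean zero, and by Lemma~\ref{lln} its average at $\gamma_*$ is $o_p(1)$. Thus $U(\delta_0,\hat\gamma)=U(\delta_0,\gamma_*)+o_p(N^{-1/2})$, and (\ref{jac}) holds at $\hat\gamma$. The contraction argument gives the same normal limit as when $\gamma_*$ is known.

\end{document}
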